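\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ar}{\leftarrow}
\newcommand{\no}{\mathit{not}\ }
\newcommand{\ov}{\overline}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\calh}{\mathcal{H}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\rel}{\mathit{rel}}
\newcommand{\low}{\mathit{low}}
\DeclareMathOperator{\capa}{cap}

\title{Kernel Normal Forms of Optimal Worst-Case Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Costantini and Provetti proved that every antichain over $n$ atoms is, modulo projection, the collection of answer sets of a kernel program. Their program has a rule for each member of the antichain, and there can be $W=\binom{n}{\lfloor n/2\rfloor}$ members. We show that $(1+o(1))\sqrt W$ rules always suffice, and that kernel programs for almost all antichains need that many. This is one point of a sharp threshold. For antichains, or arbitrary families, with at most $M$ members, where $M$ is superpolynomial in $n$, and for any fixed bound on the number of conditions per rule, the counting bound for kernel programs is asymptotically exact at every simultaneous budget of atoms and rules. For arbitrary families of unrestricted cardinality, the worst-case number of rules of a kernel program is $2^{n/2}+\Theta(n)$. Finally, for superpolynomial $M$, programs that are in both kernel and 3-kernel form have asymptotically the same worst-case length as unrestricted normal programs.
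\end{abstract}

\section{Introduction}

Under the answer set semantics \cite{GL88}, a logic program describes a family of sets of atoms. This family is an antichain: none of its members contains another. Conversely, every finite antichain is described by some program. Cholewi\'nski and Truszczy\'nski \cite{CT99} gave a construction, and raised the question of how concise such descriptions can be.

Costantini and Provetti \cite{CP05} showed that, if auxiliary atoms are allowed, a very restricted syntax is enough. Their \emph{kernel} programs have no facts and no positive conditions. Their representation theorem provides, for an antichain with $M$ members over $n$ atoms, a kernel program with $2n+M+1$ rules and about $Mn$ literals. Here $M$ can be as large as $W=\binom n{\lfloor n/2\rfloor}$. In this article we determine how small the kernel program can be made in the worst case, including the leading constant.

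The closest earlier result is due to Krapivin, Przybocki and Subercaseaux \cite[Theorem 6]{KPS26}. They prove that families of $M\le 2^{n-1}$ sets need, in the worst case, CNF encodings with $\Theta(n+\sqrt{M(n-\log M)})$ clauses. These encodings translate into kernel programs with the same order of rules, which gives $O(\sqrt{W\log n})$ rules for arbitrary antichains. For arbitrary families they place the coefficient of $2^{n/2}$ in the number of clauses between $1/\sqrt{\log 3}$ and $2\sqrt2$. Bounds of order $2^{n/2}$ are also classical for circuits of unbounded fan-in \cite{Dan96}. A different question is how to translate a \emph{given} program: Janhunen \cite{Jan04} removes positive conditions at the cost of a logarithmic factor in length.

Our constructions follow Lupanov's principle of local coding \cite{Lup65}, which Ugol'nikov \cite{Ugo76} and Pippenger \cite{Pip78} applied to circuits for monotone functions. The family is compressed so that membership can be verified from a short part of the code. To obtain exact constants we store the code in the \emph{support} relation of a program, in such a way that almost every possible rule can be tested separately.

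We obtain the following results.
\begin{enumerate}
\item A representation theorem with a sharp threshold for every budget of atoms and rules when bodies are bounded, and for every budget of rules and length when they are not. It covers antichains and arbitrary families with at most $M$ members, once $M$ exceeds a sufficiently high power of $n$ (Theorem~\ref{main}). In particular, the worst-case number of rules for antichains is asymptotic to $\sqrt W$.
\item A bound on the number of rules with the optimal leading constant and an additive term $O(n)$, valid for every $M$ (Theorem~\ref{allM}).
\item The worst-case number of rules for arbitrary families, which is $2^{n/2}+\Theta(n)$ (Theorem~\ref{second}).
\item For superpolynomial $M$, 3-kernel programs whose worst-case length is asymptotically optimal among all normal programs (Theorem~\ref{three}).
\end{enumerate}

\section{The kernel normal form and its capacity}

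Programs are finite, propositional and normal. Logarithms are to base $2$, and $[a]=\{1,\dots,a\}$. For a set $B$ of atoms, $h\ar\no B$ is the rule with conditions $\no b$ for $b\in B$. The \emph{length} of a program is the total number of conditions in its rules. A program is \emph{unary} if each rule has exactly one condition.

\begin{definition}[\cite{CP05}]
A program is a \emph{kernel program} if all its atoms are undefined in the well-founded semantics \cite{VRS91}, all its conditions are negative, and each of its atoms occurs in some body.
\end{definition}

\begin{fact}\label{neg}
Let $\Pi$ have only negative conditions. A set $I$ is an answer set of $\Pi$ if and only if $I$ is the set of heads of those rules $h\ar\no B$ for which $B\cap I=\emptyset$. Moreover, $\Pi$ is a kernel program if and only if it has no facts and each of its atoms occurs both as a head and in a body.
\end{fact}

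The first statement holds because every reduct of $\Pi$ consists of facts. For the second, facts are true and atoms without rules are false in the well-founded model. If there are neither, the Gelfond--Lifschitz operator exchanges $\emptyset$ and the set of all atoms, so every atom is undefined. In particular, a kernel program has no more atoms than rules.

Fix a set $\calh$ of $n$ atoms. A \emph{family} is a collection of subsets of $\calh$.

\begin{definition}
A program \emph{represents} a family $\cala$ if $I\mapsto I\cap\calh$ maps its answer sets onto $\cala$. It does so \emph{faithfully} if this map is also injective.
\end{definition}

Let
\[
E(a,m)=\log\sum_{i\le m}\binom ai,\qquad R_k(\nu)=\nu\sum_{i=1}^k\binom\nu i .
\]
Thus $R_k(\nu)$ is the number of rules over $\nu$ atoms with between one and $k$ conditions, all negative.

\begin{definition}
The \emph{capacity} of $N$ atoms and $m$ rules with at most $k$ conditions is
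$\capa_k(N,m)=E(R_k(\nu),m)$, where $\nu=\min\{N,m\}$.
\end{definition}

We use some standard estimates. Let $\eta$ be the binary entropy function, and put $\varphi(a,m)=a\,\eta(\min\{m/a,1/2\})$ for real $a,m>0$. Then $E(a,m)\le\varphi(a,m)$, and for integers $1\le m\le a$,
\begin{equation}\label{est}
\max\{m,\ m\log(a/m)\}\le E(a,m)\le\varphi(a,m)\le m\log(ea/m).
\end{equation}
The last inequality also holds for real $0<m\le a$. When $a,m\to\infty$, Stirling's formula gives $E(a,m)\sim\varphi(a,m)$, and also $\log\binom am\sim\varphi(a,m)$ if $m\le a/2$. The function $\varphi$ is nondecreasing in each argument and homogeneous of degree one. Hence changing its arguments by factors $1+o(1)$ changes its value by a factor $1+o(1)$.

The next example shows how one rule can be tested without interference from the others.

\begin{example}\label{ex}
Let $V=\{a,b,c\}$ and let $T$ be the program
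\[
b\ar\no a.\qquad a\ar\no b.\qquad c\ar\no b.
\]
To test whether $T$ contains $h\ar\no u$, add as facts all atoms other than $h$ and $u$, and ask whether $V\setminus\{u\}$ is an answer set. For $u=a$ and $h=b$ it is. For $u=a$ and $h=c$ it is not, because $c$ has no support. The opposite rule $u\ar\no h$ never affects the outcome. So the two rules on a pair of atoms hold two independent bits, although they are the same clause of classical logic.
\end{example}

\section{The proof of optimal representation}

We treat two classes of families together. Let $\calc$ be either
\begin{itemize}
\item the class of antichains with at most $M$ members, in which case $Q=W$; or
\item the class of all families with at most $M$ members, in which case $Q=2^n$.
\end{itemize}
In both cases $1\le M\le Q$, and we put
\[
L=E(Q,M).
\]
We have $L\ge M$ by (\ref{est}). Also $|\calc|\ge2^L$, since any collection of sets of size $\lfloor n/2\rfloor$ is an antichain. By Sperner's theorem, $M=Q$ imposes no restriction on cardinality, and then $L=Q$.

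\begin{theorem}\label{main}
For every integer $k\ge1$ and every $0<\varepsilon<1$ there is $K$ such that the following holds for all $n\ge2$, all $M$ with $n^K\le M\le Q$, and all positive integers $N,m$.
\begin{enumerate}
\item[(a)] If $\capa_k(N,m)\ge(1+\varepsilon)L$, every member of $\calc$ is faithfully represented by a kernel program with at most $N$ atoms, at most $m$ rules and at most $k$ conditions per rule.
\item[(b)] If $\capa_1(N,m)\ge(1+\varepsilon)L$, every member of $\calc$ is faithfully represented by a kernel program with at most $N$ rules and length at most $m$.
\item[(c)] If the capacity in (a) or in (b) is instead at most $(1-\varepsilon)L$, the kernel programs within the respective bounds represent, faithfully or not, at most a fraction $2^{-\varepsilon L/2}$ of $\calc$.
\end{enumerate}
\end{theorem}

We first turn Example~\ref{ex} into a kernel program. We then compress the family into short records, and finally store the records in rules.

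\subsection{Reading a table}

\begin{definition}
Fix $k$. A \emph{bank} is a set $V$ of atoms together with a table and an addressing. A \emph{table} is a set of rules $h\ar\no B$ with $B\subseteq V$, $|B|=k$ and $h\in V\setminus B$. An \emph{addressing} assigns to each $v\in V$ a nonempty subset $\kappa(v)$ of some set $Z$.

For $U\subseteq V$ write $\kappa(U)=\bigcup_{v\in U}\kappa(v)$. The set $U$ is \emph{isolated} if $\kappa(v)\not\subseteq\kappa(U)$ for every $v\in V\setminus U$. A \emph{probe} is a pair $(B,S)$ of disjoint subsets of $V$ such that $|B|=k$, $S\ne\emptyset$, and both $B$ and $B\cup S$ are isolated. Its rules are $h\ar\no B$ for $h\in S$. The probe \emph{succeeds} if all its rules are in the table.
\end{definition}

Circuits have gates of fan-in at most two. The size $|C|$ of a circuit counts all its nodes, including the inputs.

\begin{definition}
Consider banks with pairwise disjoint sets $V$ and pairwise disjoint sets $Z$. A \emph{controller} is a circuit whose inputs are a set $X\subseteq\calh$, given by $n$ bits, and a word $y$. It has an output $\ok$, and outputs $\low_z,\rel_z$ for every $z$ of every bank. Whenever $\ok$ is true, each bank must have a probe $(B,S)$ with
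\[
\{z\in Z:\low_z\}=\kappa(B),\qquad \{z\in Z:\rel_z\}=\kappa(B\cup S).
\]
By isolation this probe is unique. An input $(X,y)$ is \emph{successful} if $\ok$ is true and all these probes succeed.
\end{definition}

\begin{lemma}\label{read}
For every controller $C$ there is a kernel program whose answer sets $I$ correspond bijectively to the successful inputs $(X,y)$, with $I\cap\calh=X$ and $I\cap V=V\setminus B$ in each bank. Besides the atoms of the banks it has $O(|C|)$ atoms. Besides the tables it has $O(|C|+\sum_v|\kappa(v)|)$ rules, each with one condition. Every atom lies on a cycle of negative dependencies.
\end{lemma}

\begin{proof}
Regard the nodes of $C$ as atoms, the inputs for $X$ being the atoms of $\calh$. The program consists of the tables and the following rules.
\begin{itemize}
\item[i)] For each node $g$, with a fresh atom $\ov g$ standing for $\neg g$:
\[
g\ar\no\ov g.\qquad \ov g\ar\no g.
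\]
\item[ii)] Take the usual $O(|C|)$ clauses, of at most three literals each, which say that all gates are evaluated correctly and that $\ok$ is true. For each clause $c$, with a fresh atom $e_c$:
\[
e_c\ar\no e_c.\qquad e_c\ar\no\ov\ell.\quad(\ell\in c)
\]
Here $\ov\ell$ is the atom that stands for the literal opposite to $\ell$.
\item[iii)] For each atom $v$ of a bank and each $z\in\kappa(v)$:
\[
v\ar\no\rel_z.\qquad \low_z\ar\no v.\qquad v\ar\no\ok.\qquad \ok\ar\no v.
\]
\end{itemize}
This is a kernel program by Fact~\ref{neg}. The size bounds and the cycles are visible in the rules.

Let $I$ be an answer set. Since $\ov g$ has only one rule, $I$ contains exactly one of $g,\ov g$. Each $e_c$ belongs to $I$ and cannot be supported by its self-loop, so $c$ is satisfied. Thus $I$ describes the computation of $C$ on some input $(X,y)$, with $\ok$ true.

Consider a bank and its probe $(B,S)$. If $v\in V\setminus B$, there is $z\in\kappa(v)\setminus\kappa(B)$. Then $\low_z\notin I$, which forces $v\in I$. In particular $S\subseteq I$. All rules of iii) with head $h\in S$ are blocked, so $h$ is supported by a rule of the table. The body of that rule is a $k$-set disjoint from $I$, and hence equals $B$. So the probe succeeds. As $S\neq\emptyset$, we also get $I\cap V=V\setminus B$. Therefore $(X,y)$ is successful and determines $I$.

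Conversely, let $(X,y)$ be successful. Let $I$ consist of the atoms describing the computation, all $e_c$, and $V\setminus B$ for each bank. Atoms of the first two kinds are supported by i) and ii). Atoms of $S$ are supported by the table. An atom $v\in V\setminus(B\cup S)$ is supported by $v\ar\no\rel_z$ for some $z\in\kappa(v)\setminus\kappa(B\cup S)$.

It remains to check that every rule with head outside $I$ is blocked. This is clear in i). If $\low_z\notin I$ and $z\in\kappa(v)$, then $v\notin B$, so $v\in I$. If $v\in B$, its rules in iii) are blocked. A table rule with head $v\in B$ has as its body a $k$-set that omits $v$, so the body meets $V\setminus B\subseteq I$. Hence $I$ is an answer set.
\end{proof}

For unary programs we can exchange atoms for rules, and rules for length.

\begin{lemma}\label{dual}
Let a unary kernel program with $N$ atoms and $m$ rules faithfully represent $\cala$. Suppose that there are distinct atoms $\ov x\notin\calh$, for $x\in\calh$, such that all $x$ and $\ov x$ occur in the program and every answer set contains exactly one of $x,\ov x$. Then $\cala$ is faithfully represented by a kernel program of length $m$ with $N$ rules, one for each atom.
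\end{lemma}

\begin{proof}
Let $B_a$ be the set of atoms $b$ for which $a\ar\no b$ is a rule. The new program has the rules $a\ar\no B_a$, and is a kernel program by Fact~\ref{neg}. A set $I$ is an answer set of the old program exactly when, for all $a$, we have $a\notin I\iff B_a\subseteq I$. This says that the complement of $I$ is an answer set of the new program. Finally, exchange the names $x$ and $\ov x$.
\end{proof}

\subsection{Compressing a family}

If Theorem~\ref{main} failed for some $k$ and $\varepsilon$, there would be a sequence of counterexamples with $n\to\infty$ and $\log M/\log n\to\infty$. Until the end of its proof we work along such a sequence, and pass to subsequences when distinguishing cases. Note that $n=L^{o(1)}$ and $L\le2^n$.

\begin{definition}
A \emph{catalogue} of $\cala$ consists of a list of nonempty binary words, called \emph{records}, and a circuit, called the \emph{decoder}. All records have length at most $\lambda=L^{o(1)}$. The decoder has size $L^{o(1)}$. Given a word of length at most $\lambda$, its length, and $X\subseteq\calh$, it says whether the word \emph{lists} $X$. Each member of $\cala$ must be listed by exactly one record, and no other set by any record. The \emph{cost} is the sum of $|\sigma|+n$ over the records $\sigma$.
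\end{definition}

We encode an $s$-subset of an ordered $a$-set by its rank, using $\lceil\log\binom as\rceil$ bits. The rank of the positions $0\le c_1<\dots<c_s<a$ is $\sum_i\binom{c_i}i$, and binary search recovers the positions in time polynomial in $s$ and $\log a$. We also use the inequality $\prod_i\binom{a_i}{s_i}\le\binom{\sum a_i}{\sum s_i}$, and the simulation of polynomial-time algorithms by circuits of polynomial size.

For antichains, the next lemma is a local version of the counting results in \cite{Kle69,BMT14}. It uses the container algorithm of Kleitman and Winston \cite{KW82}, and it counts comparable pairs by means of a random chain partition, as in \cite{BTW16}. We need both steps to work inside small pieces of the powerset.

\begin{lemma}\label{cat}
Every $\cala\in\calc$ has a catalogue of cost at most $(1+o(1))L$.
\end{lemma}

\begin{proof}
\emph{Arbitrary families and small antichains.}
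Read sets as integers below $2^n$. Sort $\cala$ and cut it into runs of $n^2$ members, the last possibly shorter. The record of a run gives its first and last members, its cardinality, and its rank as a subset of the interval that it spans. Records have length $O(n^3)$ and are decoded in polynomial time. The intervals are disjoint, so the cost is at most
\[
E(2^n,M)+O(n+M/n)=E(2^n,M)+o(M).
\]
This settles the case of arbitrary families. By (\ref{est}), the cost is at most $M\log(W/M)+O(M\log n)$. This also settles antichains with $\log(W/M)\ge(\log n)^{3/2}$.

From now on $\cala$ is an antichain, $Q=W$, and $\log(W/M)<(\log n)^{3/2}$. Then every quantity $2^{o(n)}$ is $L^{o(1)}$.

\smallskip
\emph{Pieces.}
A chain of subsets of a $q$-set is \emph{symmetric} if, for some $i$, it consists of one set of each size $i,\dots,q-i$. By \cite{BTK51}, a powerset can be partitioned into symmetric chains, and so can any product of symmetric chains on disjoint ground sets.

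Let $b=\lfloor(\log n)/20\rfloor$ and $d=\lfloor n/b\rfloor$. Choose $d$ disjoint \emph{blocks} of $b$ atoms in $\calh$, each identified with $[b]$. Fix one partition of the powerset of $[b]$ into symmetric chains. A \emph{piece} is the product of one such chain for each block, with a fixed subset of the remaining atoms. The pieces partition the powerset of $\calh$. Each has at most $(b+1)^d=2^{o(n)}$ members. There are at most $2^{n-d}$ pieces, because $\binom b{\lfloor b/2\rfloor}\le2^{b-1}$.

Partition each piece $P$ into chains that are symmetric on the union of the blocks, and let $w_P$ be their number. Each of these chains has exactly one member with $\lfloor bd/2\rfloor$ atoms in the blocks. Hence
\[
W':=\sum_Pw_P=2^{n-bd}\binom{bd}{\lfloor bd/2\rfloor}\sim W.
\]

Let $D=\lfloor n^{9/10}\rfloor$. Call $X$ \emph{typical} if $\bigl||X|-n/2\bigr|\le D/4$ and every subset of $[b]$ is the trace of $X$ on at least $D$ blocks. For large $n$ we have $d2^{-b}\ge2D$. Hoeffding's inequality and a union bound then show that the fraction of atypical sets is $\exp(-\Omega(n^{4/5}))$. So there are at most $2^{n-\sqrt n}$ of them.

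\smallskip
\emph{Comparable pairs.}
Let $\tau$ be an integer with $1\le\tau\le D/2$, and put $j=(\tau-1)b+1$. We claim that any collection $U$ of typical members of a piece $P$ contains at least
\begin{equation}\label{super}
\binom D\tau\bigl(|U|-jw_P\bigr)
\end{equation}
comparable pairs.

Let $G$ be the group of permutations of the blocks that preserve the choice of chains defining $P$. It acts on $P$, preserving inclusion and cardinality. Apply a uniformly random element of $G$ to the partition of $P$ into $w_P$ chains. Call a pair $X\subset Y$ in $U$ \emph{distant} if $|Y\setminus X|\ge j$. A chain with $u$ members of $U$ contains at least $u-j$ distant pairs. So at least $|U|-jw_P$ distant pairs always lie within chains.

Fix a distant pair $X\subset Y$, and suppose that $X$ and $Y$ differ on $f$ blocks. Then $\tau\le f\le|Y\setminus X|\le D/2$. Group the blocks by the trace of $X$. Group $i$ has $D_i\ge D$ blocks, and $Y$ differs from $X$ on $f_i$ of them. A trace determines its chain, so every permutation within these groups belongs to $G$; it also fixes $X$. The number of images of $Y$ under such permutations is at least
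\[
\prod_i\binom{D_i}{f_i}\ge\prod_i\binom D{f_i}\ge\binom Df\ge\binom D\tau .
\]
All these images are equally likely to lie on the chain through $X$. At most one of them does, since they have the same cardinality. Thus $X$ and $Y$ share a chain with probability at most $1/\binom D\tau$. Taking expectations proves (\ref{super}).

\smallskip
\emph{Records.}
Put $\delta=n^{-1/10}$ and $\Delta=\delta\binom D\tau$. For each piece $P$, start with $F_P=\emptyset$ and with $U_P$ equal to the collection of its typical members. While some member of $U_P$ is comparable with at least $\Delta$ others, take the first such member $X$. If $X\in\cala$, put $X$ into $F_P$, and delete from $U_P$ both $X$ and all members comparable with it. Otherwise delete only $X$.

At the end $|F_P|\le|P|/\Delta$. Since $\cala$ is an antichain, its typical members in $P$ are those of $F_P\cup(\cala\cap U_P)$. The procedure can be replayed from $F_P$ alone, so $F_P$ determines $U_P$. The final $U_P$ has at most $\Delta|U_P|/2$ comparable pairs, so (\ref{super}) gives
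\[
|U_P|\le\frac{jw_P}{1-\delta/2}\le(1+\delta)jw_P .
\]
The record of $P$ contains the least member of $P$, which identifies $P$; one membership bit for each atypical member of $P$; the size and rank of $F_P$ as a subset of $P$; and the size and rank of $\cala\cap U_P$ as a subset of $U_P$. Its length and decoding time are polynomial in $n$ and $(b+1)^d$, hence $L^{o(1)}$. The total cost is at most
\[
O(n2^{n-d})+2^{n-\sqrt n}+\frac{2^n\log(e\Delta)}{\Delta}+\varphi\bigl((1+\delta)jW',M\bigr).
\]
The first two terms are $o(M)$. For the other two we choose $\tau$ according to $M$.

(i) If $M\ge Wn^{-1/10}$, take $\tau=1$. Then $j=1$ and $\Delta\sim n^{4/5}$. The third term is $O(Wn^{-3/10}\log n)=o(M)$, and the fourth is asymptotic to $\varphi(W,M)\sim L$.

(ii) If $M<Wn^{-1/10}$, take $\tau=\lfloor\log n\rfloor$. Then $j\le\log^2n$ and $\Delta=2^{\Omega(\log^2n)}$. The third term is $o(M)$, because $\log(W/M)<(\log n)^{3/2}$. The fourth is at most $M\log(W/M)+O(M\log\log n)$, which is at most $(1+o(1))L$.
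\end{proof}

\subsection{Storing a catalogue}

\begin{lemma}\label{store}
Suppose that $\cala$ has a catalogue of cost at most $(1+o(1))L$ and that $\capa_k(N,m)\ge(1+\varepsilon)L$. Then, for large $n$, some program given by Lemma~\ref{read} faithfully represents $\cala$ with at most $N$ atoms and at most $m$ rules.
\end{lemma}

\begin{proof}
We may replace $N$ by $\min\{N,m\}$, so assume $N\le m$. Since $R_k(N)\ge L$, every quantity $L^{o(1)}$ is $N^{o(1)}$. Put
\[
R=N^{k+1}/k!,\qquad \Lambda=\lambda+n+\lceil\log N\rceil=N^{o(1)} .
\]
Then $\capa_k(N,m)\sim\varphi(R,m)$.

We use the superimposed codes of Kautz and Singleton \cite{KS64} as addressings. Let $u=N^{o(1)}$, and take a prime $q\ge\sqrt N$ with $q=O(\sqrt N)$. In a bank with at most $N$ atoms, assign distinct affine functions $f_v$ over $\mathbb F_q$ to the atoms, and set $\kappa(v)=\{(i,f_v(i)):0\le i\le u\}$. These sets have $u+1$ elements, and any two share at most one. So every set of at most $u$ atoms is isolated, and $|Z|=(u+1)q=N^{1/2+o(1)}$.

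We shall form $J$ disjoint sets of possible table rules, called \emph{pages}. On each page, every word $w\in\{0,1\}^\beta$ is encoded by one probe in each bank. The rules of these probes belong to the page, and distinct words give distinct sets of rules of the same cardinality. There are two cases.

\smallskip
(i) \emph{Suppose $m\ge N^{k+1/2}$.} Use one bank $V$ of $N_1=N-\lceil N^{2/3}\rceil$ atoms, and put
\[
\rho=\min\{m/R,1/2\},\qquad s=\Lambda^2,\qquad p=\lceil(1+1/\Lambda)s/\rho\rceil,\qquad u=k+s.
\]
Here $2s\le p\le N^{1/2+o(1)}$ and $s\sim\rho p$. For each $k$-set $B\subseteq V$, cut $V\setminus B$ into $\lfloor(N_1-k)/p\rfloor$ consecutive groups of $p$ atoms, ignoring the remainder. A page consists of the rules with body $B$ and head in one such group. Thus $J\le R/p$ and $J\sim R/p$.

Let $\beta=\lfloor\log\binom ps\rfloor$. Encode $w$ by the probe $(B,S)$, where $S$ is the $s$-subset of the group with rank $w$. We have $\beta\ge s$ and $\beta\sim p\,\eta(\rho)$, so $J\beta\sim\varphi(R,m)$. Storing one word on each page takes $Js\le m\Lambda/(\Lambda+1)$ rules. Also $\sum_v|\kappa(v)|=N^{1+o(1)}=o(m/\Lambda)$.

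\smallskip
(ii) \emph{Suppose $m<N^{k+1/2}$.} Use $\Lambda^2$ banks of $N_1=\lfloor N/\Lambda^4\rfloor$ atoms each, and put
\[
J=\Bigl\lfloor\frac m{\Lambda^2+\Lambda}\Bigr\rfloor,\qquad
p=\Bigl\lfloor\frac{N_1}{J}\binom{N_1-1}k\Bigr\rfloor,\qquad u=k+1.
\]
In each bank, list the possible table rules lexicographically and take $J$ consecutive intervals of $p$ rules. Page $i$ is the union of the $i$th intervals of all banks. Let $\beta=\Lambda^2\lfloor\log p\rfloor$. A word selects one rule from each interval of the page, and that rule is the probe of its bank.

Since $R/m\ge\sqrt N/k!$ and $\log p=\log(R/m)+o(\log N)$, we get $J\beta\sim m\log(R/m)\sim\varphi(R,m)$. Storing one word on each page takes $J\Lambda^2\le m\Lambda/(\Lambda+1)$ rules. Also $\sum_v|\kappa(v)|=O(N/\Lambda^2)=o(m/\Lambda)$.

\smallskip
In both cases $\Lambda^2\le\beta\le N^{o(1)}$ and $J\beta\ge(1+\varepsilon-o(1))L$. Prefix each record with its length, written in $n$ bits; the result has at most $\Lambda$ bits. Pack these strings consecutively into words of $\beta$ bits. Start a new word whenever the next string does not fit, and pad with zeros. Every word but the last has at least $\beta-\Lambda$ used bits. Since $J(\beta-\Lambda)$ exceeds the cost of the catalogue, $J$ words $w_1,\dots,w_J$ suffice; unused words are zero. Put into the tables the rules that encode $w_i$ on page $i$.

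The controller has input $X$ and $y=(i,w)$. It makes $\ok$ true exactly when $i\in[J]$ and some record packed in $w$ lists $X$. It selects the probes that encode $w$ on page $i$. Parsing $w$, running the decoder and computing the probes as lists of atom numbers take $N^{o(1)}$ gates. Each output $\low_z$ or $\rel_z$ takes $N^{o(1)}$ further gates. Hence $|C|\le N^{1/2+o(1)}$.

The probes for $(i,w)$ all succeed if and only if $w=w_i$. So each $X\in\cala$ extends to exactly one successful input, and no other $X$ extends to any. Now apply Lemma~\ref{read}. The banks leave at least $N^{2/3}$ atoms of the budget unused, and only $N^{1/2+o(1)}$ more are needed. The tables leave at least $m/(\Lambda+1)$ rules unused, and only $o(m/\Lambda)$ more are needed.
\end{proof}

\subsection{The threshold}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemmas~\ref{cat} and~\ref{store} give (a). Taking $k=1$ and applying Lemma~\ref{dual} gives (b).

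For (c), let $\nu=\min\{N,m\}$. A program within the bounds of (a) has at most $\nu$ atoms. Specify which atoms of $\calh$ occur, and number these first, in a fixed order. Up to the names of the other atoms, the program is then a set of at most $m$ out of $R_k(\nu)$ rules. So these programs represent at most $2^{n+\capa_k(N,m)}$ families.

A program within the bounds of (b) has at most $\nu$ rules and at most $\nu$ atoms. Number the atoms as before and sort the rules by head. The numbers of rules per atom form a composition of an integer at most $\nu$, for which there are $2^\nu$ choices. The bodies form a $\nu\times\nu$ binary matrix with at most $m$ ones. So these programs represent at most
\begin{equation}\label{count}
2^{\,n+\nu+\capa_1(N,m)}
\end{equation}
families. Here $\nu\log\nu\le\capa_1(N,m)\le L$, so $\nu=o(L)$. As $n=o(L)$ and $|\calc|\ge2^L$, both counts give (c).
\end{proof}

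\begin{corollary}\label{values}
Let $k$ be fixed, $n\to\infty$ and $\log M/\log n\to\infty$. The following are the asymptotic minimum sizes of a kernel representation, both for the worst member of $\calc$ and for almost all members. Each measure is minimized separately.
\[
\begin{array}{ll}
\text{rules:}&\sqrt L\\
\text{length:}&L/\log L\\
\text{atoms, with at most $k$ conditions per rule:}&(k!\,L)^{1/(k+1)}\\
\text{rules, with at most $k$ conditions per rule:}&L/(k\log L)
\end{array}
\]
\end{corollary}

\begin{proof}
Use $\capa_k(N,R_k(N))=R_k(N)\sim N^{k+1}/k!$ and $\capa_k(m,m)\sim km\log m$.
\end{proof}

\begin{corollary}
Every normal program over $\calh$ has a kernel equivalent, modulo projection, with at most
\[
(1+o(1))\sqrt W=(1+o(1))\Bigl(\frac2{\pi n}\Bigr)^{1/4}2^{n/2}
\]
rules and the same number of answer sets. The constant cannot be lowered.
\end{corollary}

\begin{proof}
Apply Corollary~\ref{values} to antichains with $M=W$. The lower bound applies because every nonempty antichain is the collection of answer sets of a program over $\calh$ \cite[Theorem 2.4 and its proof]{CT99}.
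\end{proof}

\section{The number of rules}

Let $r(\calc)$ be the least $r$ such that every member of $\calc$ is faithfully represented by a kernel program with at most $r$ rules. For this measure, smaller controllers let us remove the restriction on $M$. For arbitrary families they also give the order of the second term.

\subsection{Families of any cardinality}

\begin{theorem}\label{allM}
For every $0<\varepsilon<1$ there is $c$ such that, for all $n\ge2$ and $1\le M\le Q$,
\[
\max\{n,\sqrt L-1\}\le r(\calc)\le(1+\varepsilon)\sqrt L+cn .
\]
\end{theorem}

\begin{proof}
Write $r=r(\calc)$. The antichain $\{\calh\}$ shows that $r\ge n$. The count (\ref{count}) holds for all parameters. With $N=r$ and $m=r^2$ it gives $L\le n+r+r^2\le(r+1)^2$.

For the upper bound take $K$ from Theorem~\ref{main}, with $k=1$. If $M\ge n^K$, use part (b) with $N=\lceil\sqrt{(1+\varepsilon)L}\rceil$ and $m=N^2$. So let $M<n^K$.

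Put $g=n+\lceil\log(n+1)\rceil$. Let $e(X)\subseteq[g]$ be the set of ones in the characteristic vector of $X$ followed by the binary expansion of $n-|X|$. This is Berger's code \cite{Ber61}. The set $e(X)$ is nonempty and is computed by $O(n)$ gates. If $e(X)\subseteq e(Y)$, then $X\subseteq Y$ and $n-|X|\le n-|Y|$, so $X=Y$.

Let $t=\lceil1/\varepsilon\rceil+1$, and let $J$ be the least positive integer with $t(t-1)J^2g\ge M$. Use one bank $V=[t]\times[J]\times[g]$, with $k=1$ and
\[
\kappa(\gamma,j,i)=\{(\gamma,\mathrm{row},j),\ (\gamma,\mathrm{column},i)\}.
\]
A set is isolated if it meets every layer $\{\gamma\}\times[J]\times[g]$ in a product set. A page is now a triple $(u,\gamma,j)$, where $u\in V$ lies outside layer $\gamma$. There are at least $M$ pages. Give each $X\in\cala$ its own page $(u,\gamma,j)$, and put the rules $(\gamma,j,i)\ar\no u$, for $i\in e(X)$, into the table.

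The word $y$ gives the five coordinates of a page, each as a vector with a single one. The controller checks that $y$ describes a page and selects the probe $(\{u\},\{\gamma\}\times\{j\}\times e(X))$. It has size $O(t(J+g))=O(|V|/n+tn)$. The probe succeeds exactly when $X\in\cala$ and the page is that of $X$.

Lemmas~\ref{read} and~\ref{dual} give a program with $(1+O(1/n))|V|+O(tn)$ rules. Moreover,
\[
|V|\le\sqrt{Mgt/(t-1)}+tg\le(1+\varepsilon/2)\sqrt{Mg}+tg .
\]
Uniformly for $M<n^K$, we have $L\ge M\log(W/M)\ge(1-o(1))Mg$. This proves the bound for large $n$, and increasing $c$ covers the other values of $n$.
\end{proof}

\subsection{The second term}

\begin{theorem}\label{second}
Every family over $n$ atoms is faithfully represented by a kernel program with at most $2^{n/2}+O(n)$ rules. For all but a fraction $o(1)$ of the families, every kernel representation has more than $2^{n/2}+n/10$ rules.
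\end{theorem}

\begin{proof}
Let $a=\lceil2^{n/2}\rceil$. Use one bank $V=\{0,\dots,a\}$ with $k=1$, and write numbers with $n+2$ bits.

We first find an addressing that is computed by $O(n)$ gates. By \cite{Spi96}, there is a constant $\delta>0$ such that words of $n+2$ bits have a binary encoding $\mathrm{Enc}$, computed by a circuit of size $O(n)$, under which distinct codewords differ in at least a fraction $\delta$ of their positions. Let $x\notin\{u,v\}$, where possibly $u=v$. A random pair $(i,i')$ of positions satisfies
\[
\mathrm{Enc}(x)_i\ne\mathrm{Enc}(u)_i\quad\text{and}\quad\mathrm{Enc}(x)_{i'}\ne\mathrm{Enc}(v)_{i'}
\]
with probability at least $\delta^2$. By a union bound, some list of $t=O(n)$ pairs $(i_l,i'_l)$ contains such a pair for every triple $x,u,v$ of this kind. Set
\[
\kappa(v)=\bigl\{(l,\mathrm{Enc}(v)_{i_l},\mathrm{Enc}(v)_{i'_l}):l\in[t]\bigr\}.
\]
Then $|Z|=4t$, all sets of one or two atoms are isolated, and $\kappa(v)$ is computed from $v$ by $O(n)$ gates.

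Read $X$ as an integer and write $X=ua+v'$ with $0\le u,v'<a$. Put $v=v'$ if $v'\ne u$, and $v=a$ otherwise. The map $X\mapsto(u,v)$ is injective, and $u\ne v$. The table contains $v\ar\no u$ for each $X\in\cala$.

The controller has $y=(u,v',w)$. It checks that $u,v'<a$ and $X=w+v'$, computes $v$ as above, and selects the probe $(\{u\},\{v\})$. It has size $O(n)$, and we let it contain the negation of each bit of $w$. Apply Lemma~\ref{read}.

We still have to enforce $w=ua$, which can be done without new atoms. For a node $g$ and an atom $u\in V$, adding the rule $g\ar\no u$ just removes the answer sets that contain neither $g$ nor $u$. Indeed, in any answer set containing $g$ the atom $\ov g$ is false, so $g$ is already supported. For every $u<a$ and every bit position $i$, add this rule for the node $g$ which says that bit $i$ of $w$ has the value of bit $i$ of the constant $ua$. The selected $u$ is the only false atom of $V$, so exactly the answer sets with $w=ua$ survive. The resulting unary kernel program faithfully represents $\cala$ and has $a+O(n)$ atoms. Lemma~\ref{dual} gives the upper bound.

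For the lower bound let $r=\lfloor2^{n/2}+n/10\rfloor$ and $s=\lfloor n/4\rfloor$. Consider a kernel program with at most $r$ rules and $\nu\le r$ atoms. For any numbering of its atoms, the positions of the atoms of $\calh$ and the numbers of rules per atom can be described in $O(r)$ bits. It remains to describe the bodies.

If $\nu\le r-s$, they take at most $r(r-s)$ bits. Otherwise fix $s$ atoms and number them first. Choose one rule for each of the other atoms, to be listed first among the rules of that atom. Number these other atoms in the lexicographic order of the traces of the chosen bodies on the first $s$ atoms. These $\nu-s$ traces are then determined by their $2^s$ multiplicities. So they take $O(2^s\log r)=O(r)$ bits, in place of $(\nu-s)s\ge(r-2s)s$.

In both cases the description has at most $r(r-s)+O(r)$ bits. Since $r-s/2\le2^{n/2}-n/40+1/2$,
\[
r(r-s)+O(r)\le(r-s/2)^2+O(r)\le2^n-\Omega(n2^{n/2}).
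\]
There are $2^{2^n}$ families, so the claim follows.
\end{proof}

\section{The 3-kernel normal form}

We recall the second normal form of \cite{CP05}. A \emph{cycle} is a set of rules $a_i\ar\no a_{i+1},\Delta_i$, with distinct atoms $a_i$ and cyclic indices, in which the possibly empty conjunction $\Delta_i$ does not mention $a_i$. A rule is \emph{auxiliary} to the cycle if its head is some $a_i$ and its body is nonempty and does not mention $a_i$. In a \emph{3-kernel} program, every atom is undefined in the well-founded semantics and lies on a cycle. Every rule belongs to a cycle or is auxiliary to one. Rules of cycles have at most two conditions, auxiliary rules have exactly one, and no $\Delta_i$ mentions an atom of its own cycle.

The transformation into this form in \cite{CP05} enlarges long rules and may introduce positive conditions. The programs constructed above for $k=1$ need no transformation.

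\begin{theorem}\label{three}
Let $n\to\infty$ and $\log M/\log n\to\infty$. Every member of $\calc$ is faithfully represented by a unary program of length at most $(1+o(1))L/\log L$ that is in both kernel and 3-kernel form. For almost all members of $\calc$, every normal program representing them has length at least $(1-o(1))L/\log L$.
\end{theorem}

\begin{proof}
Use Lemmas~\ref{cat} and~\ref{store} with $k=1$ and $N=m$, as in Corollary~\ref{values}. The result is a unary kernel program of the stated length, and all its atoms lie on cycles by Lemma~\ref{read}. A rule $h\ar\no b$ is itself a cycle if $b=h$. Otherwise it is auxiliary to a cycle through $h$. All $\Delta_i$ are empty. So the program is in 3-kernel form.

Now take any normal program of length at most $m$. Deleting the rules whose head is neither in $\calh$ nor in a body does not change the represented family. At most $a=m+n$ atoms remain, counting all of $\calh$, with at most $a$ facts and at most $m$ other rules. Sort the rules by head. Their heads, the sizes of their bodies and the signs of their conditions take $O(a)$ bits. The atoms in the conditions can be chosen in at most $a^m$ ways. For fixed $\varepsilon>0$ and $m=\lfloor(1-\varepsilon)L/\log L\rfloor$, this gives at most $2^{(1-\varepsilon+o(1))L}=o(|\calc|)$ families.
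\end{proof}

For unrestricted antichains the optimal length is therefore asymptotic to $W/n$. The construction of \cite{CP05} has length about $Wn$ in the worst case.

\section{Discussion}

In the range of Theorem~\ref{main}, a budget suffices for all antichains as soon as its capacity slightly exceeds $L$, and it suffices for almost none when its capacity is slightly less. The programs given by Lemma~\ref{dual} have one rule per atom. They can thus be read as argumentation frameworks \cite{Dun95}, in which the atoms of a body attack the head and the answer sets are the stable extensions. In particular, every family over $n$ atoms is the projection of the stable extensions of a framework with at most $2^{n/2}+O(n)$ arguments.

All our bounds concern worst or typical members of a class. A particular program may have a far smaller kernel equivalent, for instance through the translation of \cite{Jan04}. Also, the exact constants rely on support, so they do not settle the corresponding constant for CNF encodings, which \cite{KPS26} leaves open.

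We leave two questions. The first is the second term of the number of rules for antichains. The other is whether positive conditions, which by Theorem~\ref{three} do not lower the asymptotic length, can lower the leading constant in the number of rules.

\end{document}
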